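# The Limits of Policy Improvement From Sibling Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weaver and Baxter's STD(λ) trains a linear evaluator on differences between sibling states. It has two guarantees: monotonic policy improvement in one two-state system, and a bound on its limiting error. We determine how far each can be taken.

Consider finite problems with non-negative rewards in which each decision reaches the chosen sibling with probability at least 1/2. If the features are separable and can order the siblings correctly, STD(1) never degrades the policy. Suppose also that the features do not confuse different decisions, the chain is irreducible, and these probabilities lie in $(1/2,p]$ with $p<1$. Then STD(1) stops at a policy of normalised value at least $\theta(U^*)^{1/\theta}$, where $U^*$ is the optimum and $\theta$ is explicit. The exponent $1/\theta$ grows linearly with the horizon.

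Our main result is that no rule which avoids degradation on the first class can guarantee a better exponent on the second. This holds for every rule that only watches the current policy, is not told the transition probabilities, and sees either features and rewards alone or a number of steps independent of the number of states.

We also find the exact constant in the error bound for every $\lambda$, and with it the exact constant for ordinary TD(λ).

## 1 Introduction

A greedy policy depends only on how its evaluator orders the possible successors of a state. Weaver and Baxter [1] showed that TD(λ) can reduce value error while spoiling this order, and asked for an update that rules out such degradation. Their algorithm, STD(λ), works with the two successors, or *siblings*, of each state.

Suppose the policy reaches sibling $s^+$ with probability $\eta$ and otherwise slips to $s^-$. STD(1) does not fit the difference $J(s^+)-J(s^-)$. It fits
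$$\eta J(s^+)-(1-\eta)J(s^-).$$
With $\eta=0.8$, the rejected sibling must be worth four times the chosen one before the policy changes. In [1] this weighting is presented as a compromise. We show that, in the worst case, it is exactly the caution required of a learner that watches its own policy and must never make it worse.

Section 2 illustrates the idea. Section 3 extends monotonic improvement beyond two states, shows where the extension fails, and bounds the value at which STD(1) stops. Section 4 proves the matching lower bound for all passive rules. For long horizons, the best such rule removes at most a quarter of the exponent that holds for an arbitrary policy. Section 5 gives the exact constant in the error bound.

### 1.1 Previous work on safe improvement and limiting error

STD(λ) is a relative of Bertsekas' differential training [3]. To our knowledge, its only previous improvement guarantee is the two-state result [1, Proposition 1].

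Its weighting also occurs in reward-weighted regression and success conditioning, which improve monotonically and, with full exploration, converge to optimality [4, 5, 6]. Those methods reweight the actions of a stochastic policy. Here the policy is deterministic, and only its slips provide evidence.

Our lower bound uses hidden confounding. The principle that a confounder must be strong enough to explain an observed ratio goes back to Cornfield et al. [7]. Kallus and Zhou [8] study safe improvement under bounded confounding. Namkoong et al. [9] give an example in which a hidden bit fixes the outcome and biases every action, and Kausik et al. [10] construct observationally identical environments. We borrow the hidden outcome from [9]. Hiding a latent type among many states is also standard; see, for example, [11]. What we add is a construction for a whole class of fully observed games, together with an algorithmic guarantee that it matches.

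The error bound of [1] derives from Tsitsiklis and Van Roy [2]. The usual refinement for squared error is $1/(1-\kappa^2)$, where $\kappa=\alpha(1-\lambda)/(1-\alpha\lambda)$ and $\alpha$ is the discount factor [12]. Instance-dependent factors appear in [12, 13, 14, 15], and the worst case at $\lambda=0$ is known. Section 5 uses the oblique projection view of [13]. We have not found its constant for $0<\lambda<1$, or its dependence on the sibling probabilities, in earlier work.

## 2 Stalling at Sub-optimal Policies

In the two-state system of [1], the sub-optimal policy moves to $A$ with probability 0.8 and to $B$ with probability 0.2. Its values are $J(A)=0.04\alpha/(1-\alpha)$ and $J(B)=J(A)+0.2$. Observing this policy, STD(1) converges to
$$w=0.8J(A)-0.2J(B)=\frac{0.024\,\alpha}{1-\alpha}-0.04 .$$
The optimal policy requires $w<0$. Thus STD(1) escapes at the value $\alpha=0.5$ used in [1], but remains stuck for every $\alpha>5/8$.

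Such reluctance can be justified. Consider a game with one decision. The player aims at $+$ and reaches it with probability 0.8. The chance of winning is 0.2 from $+$ and 0.6 from $-$. Changing aim raises the chance of winning from 0.28 to 0.52.

Now consider the game in Table 1, which begins in one of three positions having identical features.

| Position | Probability | Chance of reaching the aim | Result |
|---|---|---|---|
| Hopeless | 0.72 | 8/9 | always loses |
| Won | 0.24 | 1/2 | always wins |
| Critical | 0.04 | 1 | $+$ wins, $-$ loses |

Table 1: A game in which aiming at $+$ is optimal.

In both games, $(+,\text{win})$, $(+,\text{lose})$, $(-,\text{win})$ and $(-,\text{lose})$ have probabilities 0.16, 0.64, 0.12 and 0.08. In the second, changing aim lowers the chance of winning to 0.24. The probability of the critical position is the STD(1) target, $0.8\cdot0.2-0.2\cdot0.6$.

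## 3 Improving Policy with STD(1)

### 3.1 Binary decision processes

All processes are finite, and $\alpha\in(0,1)$. There are two kinds of state.

- A *chance state* has one or two successors, with fixed probabilities that may be zero.
- A *decision state* $s$ has two successors and an *accuracy* $\eta(s)\in[1/2,1]$. The agent aims at either successor and reaches it with probability $\eta(s)$.

Write $\bar\eta=1-\eta$. Reward $g(s)$ is paid on leaving $s$. The discounted value of policy $\nu$ is $J^\nu$, and the optimal value is $J^*$.

The observed policy is $\mu$. We name siblings so that $\mu$ aims at $s^+$, and put $\psi(s)=\phi(s^+)-\phi(s^-)$, where $\phi$ is the feature map. The greedy policy for $w$ aims at the sibling with larger $w\cdot\phi$. We always assume that the chain under $\mu$ has one recurrent class, which is aperiodic, with stationary distribution $\pi$.

Let $x'_t$ be the sibling of the visited state $x_t$, or $x_t$ itself if there is none. Put
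$$\psi_t=\phi(x_t)-\phi(x'_t),\qquad z_t=\sum_{k\ge0}(\alpha\lambda)^k\psi_{t-k}.$$
With the usual decreasing step sizes, the predictions of STD(λ) converge to those of a solution $w_\lambda$ of
$$\mathbb E\big[z_t\,\big(g(x_t)+\alpha\,w\cdot\psi_{t+1}-w\cdot\psi_t\big)\big]=0, \tag{1}$$
the expectation being stationary [1, 2]. All our statements about STD(λ) concern this solution. The vector $w_1$ minimises
$$E(w)=\mathbb E\big[(w\cdot\psi_t-J^\mu(x_t))^2\big].$$
A *round* replaces $\mu$ by the greedy policy for $w_\lambda$, retaining the old aim wherever the prediction is zero or undetermined.

Our examples contain a state $o$ which returns to itself with probability 1/2 and otherwise begins an episode. Features and rewards not specified are zero.

### 3.2 Monotonic improvement

**Assumption 1.** *Rewards are non-negative. Siblings following a chance state have equal features. For some $w_0$, we have $w_0\cdot\psi(s)>0$ at every decision state.*

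**Assumption 2 (separability).** *In some basis, every $\psi(s)$ has exactly one non-zero coordinate.*

**Assumption 3 (ordering).** *For some $w^*$, every decision state satisfies $w^*\cdot\psi(s)\ne0$ and $(w^*\cdot\psi(s))\,(J^\mu(s^+)-J^\mu(s^-))\ge0$.*

Separability covers any single feature that distinguishes siblings, and a lookup table on a game tree. Assumption 3 places no requirement on the accuracy with which values can be approximated.

Under Assumption 1, expanding the square gives
$$E(w)=\sum_s\pi(s)\big(w\cdot\psi(s)-\Delta(s)\big)^2+\text{const},\qquad
\Delta(s)=\eta(s)J^\mu(s^+)-\bar\eta(s)J^\mu(s^-), \tag{2}$$
where the sum is over decision states. Under Assumption 2, call the states sharing a coordinate a *group*. Their non-zero coordinates have a common sign, by Assumption 1. A round of STD(1) therefore reverses all the aims in a group exactly when
$$\sum_{s\text{ in the group}}\pi(s)\,|\psi(s)|\,\Delta(s)<0. \tag{3}$$

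**Theorem 1.** *Under Assumptions 1–3, the policy $\nu$ produced by a round of STD(1) satisfies $J^\nu\ge J^\mu$ at every state.*

*Proof.* A reversed group contains a state with $\Delta(s)<0$. Since $J^\mu\ge0$ and $\eta\ge\bar\eta$, that state has $J^\mu(s^+)<J^\mu(s^-)$. Hence $w^*\cdot\psi<0$ there, and so throughout the group. Every changed aim is thus towards a sibling of at least equal value. The policy improvement theorem applies. □

The two-state system has rewards on transitions. The proof covers it too, since $B$ is the better successor with or without the immediate reward.

Non-negativity is needed: subtracting a large constant from the rewards makes $\Delta(s)$ negative wherever $\eta(s)>1/2$. Separability and $\lambda=1$ are needed as well.

**Proposition 1.** *Fix $p\in(1/2,1)$. In each case below there is a process with all accuracies $p$, satisfying Assumptions 1 and 3, in which $\mu$ is optimal and one round makes it strictly worse.*

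*(a) $\lambda=1$, and the sibling differences are, up to sign, any given finite spanning set of non-zero vectors that is not separable.*

*(b) $\lambda<1$, and there is one feature.*

*Proof.* Let $q=1-p$.

(a) Take a basis $\psi_1,\dots,\psi_d$ from the set. Some other member $\psi_0=\sum c_j\psi_j$ has at least two non-zero coefficients, one of them $c_1$, say. Choose $w_0$, orthogonal to no member, with $w_0\cdot\psi_0>0>c_1w_0\cdot\psi_1$. Change signs so that every $w_0\cdot\psi_j>0$. Then $c_1<0$.

A chance tree selects decision state $s_j$ with probability $a_j$. Its siblings have features $\psi_j$ and $0$, pay $b_j+w_0\cdot\psi_j$ and $b_j$, and return to $o$. Thus $\mu$ is optimal and
$$\Delta(s_j)=p\,w_0\cdot\psi_j+(p-q)(b_j+\alpha J^\mu(o)).$$
Take $b_1=K$, $a_1=1/K$, and all other $b_j=0$. As $K\to\infty$, $J^\mu(o)$ stays bounded, so $\Delta(s_1)$ is the only unbounded target. Fix $K$ large, and let the $a_j$ outside the basis tend to zero while those in the basis stay bounded away from zero. By (2), $w_1\cdot\psi_0\to\sum c_j\Delta(s_j)<0$, so the aim at $s_0$ is reversed.

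(b) Use one decision state, with $\psi(s)=1$. Each sibling begins a deterministic path of length $D+1$ back to $o$. The path from $s^+$ pays $2\alpha^{-D}$ after $D$ steps, and that from $s^-$ pays 1 at once. So $\mu$ is optimal.

The coefficient $\mathbb E[z_t(\psi_t-\alpha\psi_{t+1})]$ in (1) is positive, as the proof of Theorem 5 shows. Hence $w_\lambda$ has the sign of
$$\mathbb E[z_tg(x_t)]=\pi(s)\big(pJ_c(s^+)-qJ_c(s^-)\big),$$
where $J_c$ is the value at discount $c=\alpha\lambda$. Now $J_c(s^-)\ge1$, whereas $J_c(s^+)\le2\lambda^D+2c^{D+1}/(1-c)\to0$. □

### 3.3 The value at which STD(1) stops

Call separable features *faithful* if states in one group have the same accuracy and, under each greedy policy, the same pair of sibling values. Such features satisfy Assumption 3 in every round.

Fix $p\in(1/2,1)$ and $q=1-p$. Define $\theta\in(0,1)$ by
$$p(2q)^{-\theta}+q(2p)^{-\theta}=\alpha^{\theta-1}. \tag{4}$$
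There is exactly one root, because $\alpha^{-\theta}$ times the left side is convex, is below $1/\alpha$ at 0, and is above $1/\alpha$ at 1. For rewards in $[0,1]$, write $U=(1-\alpha)J\in[0,1]$.

**Theorem 2.** *Suppose Assumption 1 holds, the features are faithful, rewards lie in $[0,1]$, accuracies lie in $(1/2,p]$, and the chain is irreducible. After finitely many rounds, STD(1) stops at a policy $\mu$ satisfying*
$$U^\mu(s)\ \ge\ \theta\,U^*(s)^{1/\theta}\qquad\text{for every state }s. \tag{5}$$

*Proof.* Every change of policy increases some value strictly and decreases none, so the rounds terminate. By (3) and faithfulness, $\Delta(s)\ge0$ at every decision state of the final policy. Write $U=U^\mu$ and $v(s)=\alpha\,\mathbb E^\mu[U(s')\mid s]$. We claim that every action $a$ satisfies
$$\alpha\,\mathbb E^a[U(s')^\theta\mid s]\le v(s)^\theta. \tag{6}$$

For a chance state, or for the action of $\mu$, this follows from Jensen's inequality and $\alpha\le\alpha^\theta$. It then also holds for the other action if $U(s^-)\le U(s^+)$.

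Otherwise $\rho=U(s^-)/U(s^+)$ lies in $(1,\eta/\bar\eta]$, and we must show that
$$\frac{\eta\rho^\theta+\bar\eta}{(\eta+\bar\eta\rho)^\theta}\le\alpha^{\theta-1}.$$
The derivative of the left side in $\rho$ has the sign of $\eta^2\rho^{\theta-1}-\bar\eta^2$, which is non-negative on this interval. Its maximum is therefore $\eta(2\bar\eta)^{-\theta}+\bar\eta(2\eta)^{-\theta}$. The derivative of this expression in $\eta$ is
$$2^{-\theta}\big(\bar\eta^{-\theta}-\eta^{-\theta}+\theta\eta\bar\eta^{-\theta-1}-\theta\bar\eta\eta^{-\theta-1}\big)\ge0 .$$
So $\eta\le p$ and (4) give (6).

Now let $\Lambda(x)=\min\{1,(x/\theta)^\theta\}$ and $r=(1-\alpha)g(s)$, so that $U(s)=r+v(s)$. For every action,
$$r+\alpha\,\mathbb E^a[\Lambda(U(s'))\mid s]\le\Lambda(U(s)).$$
Indeed, if $U(s)\ge\theta$, the left side is at most 1. Otherwise (6) bounds it by $r+(v(s)/\theta)^\theta$, and $(x/\theta)^\theta$ has slope at least 1 on $(0,\theta]$.

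Thus $\Lambda(U)$ is a supersolution of the Bellman optimality equation. Hence $U^*\le(U/\theta)^\theta$, which is (5). □

For $\alpha=0.95$ and $p=0.8$, the exponent $1/\theta$ is about 13.7. We show next that this weak guarantee is the best available.

## 4 A Lower Bound for All Passive Rules

### 4.1 Games and arenas

A *game* of depth $L$ is the tree of strings over $\{+,-\}$ of length at most $L$. Each interior node $h$ is a decision state with accuracy $\eta(h)$. Each leaf $y$ wins with probability $V(y)$. The policy $\mu$ always aims at $+$, and its chance of winning from $h$ is
$$V(h)=\eta(h)V(h+)+\bar\eta(h)V(h-).$$

An *arena* of depth $m$ starts each episode with a complete binary chance tree leading to one of $N=2^m$ games. A leaf moves to a winning state, which pays 1, or to a losing state. Both return to $o$. Features depend only on the string $h$, vanish at the root, and satisfy Assumption 1. Given $L$, $m$ and the features, arenas differ only in their transition probabilities.

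Let $\mathcal A_m(G)$ be the arena with a uniform chance tree and $N$ copies of $G$. Let $W^\nu$ be the chance of winning an episode under $\nu$. The timing of episodes does not depend on the policy, so in any arena $J^\nu(o)$ is a fixed positive multiple of $W^\nu$.

A *rule* watches $\mu$ and returns an aim for each string $h$. It may use unlimited memory, computation and randomness. It may know the graph, features and rewards, but is not told the probabilities. We consider two kinds.

- A *feature rule* sees the entire infinite sequence of features, sibling features and rewards. It may also see the current string $h$. It does not see the route through the chance tree, which identifies the game. STD(1) is such a rule.
- A *$T$-step rule* sees everything, including the identity of each state, for $T$ steps.

### 4.2 The twin of a game

Let $G$ be any game with $\eta(h)<1$ and $0<V(y)<1$. Suppose that for some $f\in(0,1)$ and every interior node $h$,
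$$\eta(h)V(h+)-\bar\eta(h)V(h-)\ge f\,V(h), \tag{7}$$
$$\eta(h)\big(1-V(h+)\big)\ge\bar\eta(h)\big(1-V(h-)\big). \tag{8}$$

Condition (7) is the strict form of the test $\Delta\ge0$, applied to winning probabilities. It implies $\Delta(h)>0$, since the value of later episodes adds the same non-negative amount to both siblings. Condition (8) holds automatically wherever $\mu$ aims at the worse sibling.

Call an arena a *twin* of $\mathcal A_m(G)$ if it has the same graph, features and rewards, and:

1. $\mu$ is optimal, with $J^\mu(h+)\ge J^\mu(h-)$ everywhere;
2. every other assignment of aims to strings has a strictly smaller chance of winning;
3. always aiming at $-$ wins with probability at most $2(1-f)^LW^\mu$.

A twin satisfies Assumption 3 with $w^*=w_0$.

**Theorem 3.** *Let $G$ be as above.*

*(a) If $2^m\ge L+2$, there is a twin on which the observations of a feature rule have exactly the same law as on $\mathcal A_m(G)$.*

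*(b) For each $T$ and $\varepsilon>0$, the following holds for all large $m$. If a $T$-step rule leaves $\mu$ with probability $P$ on $\mathcal A_m(G)$, then on some twin it leaves $\mu$ with probability at least $P-\varepsilon$.*

*Proof.* Conditioned on winning, or on losing, an episode of $G$ moves from $h$ to $h+$ with respective probabilities
$$\eta_1(h)=\frac{\eta(h)V(h+)}{V(h)},\qquad \eta_0(h)=\frac{\eta(h)(1-V(h+))}{1-V(h)} .$$
By (7) and (8), $(1+f)/2\le\eta_1<1$ and $\eta_0\ge1/2$. Hence
$$\eta_2=\frac{\eta_1-f}{1-f}\in[1/2,1).$$
All three are valid accuracies. Put $V_0=V(\varnothing)$ and define the $L+2$ types of game in Table 2.

| Type | Probability | Accuracy at decision $t$ | Winning leaves |
|---|---|---|---|
| $0$ | $1-V_0$ | $\eta_0$ | none |
| $\tau\in\{1,\dots,L\}$ | $V_0f(1-f)^{\tau-1}$ | $\eta_2$ if $t<\tau$; $1$ if $t=\tau$; $\eta_1$ if $t>\tau$ | those with $y_\tau=+$ |
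| $\infty$ | $V_0(1-f)^L$ | $\eta_2$ | all |

Table 2: The games making up a twin.

Under $\mu$, an episode of a random type has the same law as an episode of $G$. To see this, note that type 0 reproduces the losing episodes. Also $\eta_1=f+(1-f)\eta_2$. So a winning episode can be generated by forcing $+$ with probability $f$ at each decision, and otherwise using $\eta_2$. Conditioning on the first forced decision gives exactly the remaining types, all of which win under $\mu$.

We next compare policies. In types 0 and $\infty$, aims do not affect the result. In type $\tau$, the policy $\mu$ wins surely from every node up to decision $\tau$, after which the result is fixed. This gives property 1.

Suppose $\nu\ne\mu$, and let $h$ be a shortest string at which they differ. In type $\tau=|h|+1$, the policy $\nu$ reaches $h$ with positive probability and then loses. This gives property 2 whenever every type is played with positive probability.

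Finally, always aiming at $-$ wins only in type $\infty$. This gives property 3 whenever that type makes up at most $2(1-f)^L$ of the probability of the non-zero types.

For (a), place the types at different ends of the chance tree and give them the probabilities in Table 2. Give any remaining ends probability zero.

For (b), keep the chance tree uniform and draw the type of each of the $N$ games independently from Table 2. In $T$ steps, some game is selected twice with probability at most $T^2/N$. Conditional on the selections being distinct, and averaged over the types, the observations have the same law as on $\mathcal A_m(G)$. The average probability of leaving $\mu$ is thus at least $P-T^2/N$. By the law of large numbers, the drawn arena is a twin with probability tending to one. For large $N$, some twin therefore has the required property. □

### 4.3 A game attaining the exponent

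**Theorem 4.** *Fix $\alpha\in(0,1)$ and $p\in(1/2,1)$. For all large $L$ there is a game $G_L$, with all accuracies $p$, that satisfies the conditions of Theorem 3 with $f=L^{-1/2}$. In it, $\mu$ is the worst policy and always aiming at $-$ is optimal. For a constant $A>0$, at the root of every copy in $\mathcal A_m(G_L)$,*
$$U^\mu=e^{-AL+o(L)},\qquad U^*=e^{-\theta AL+o(L)},$$
*uniformly in $m$.*

*Proof.* Let $k(y)$ count the minus signs in $y$. For an integer $k_0$ chosen below, set
$$\rho=\frac pq\cdot\frac{1-f}{1+f},\qquad V(y)=\frac1{1+\rho^{\,k_0-k(y)}} .$$
For large $L$ we have $\rho>1$. One more minus sign multiplies $V(y)$ by a factor in $(1,\rho)$. Averaging over the remaining decisions gives $1<V(h-)/V(h+)<\rho$. This proves (8), and also (7), because $(p-q\rho)/(p+q\rho)=f$.

Under either constant policy, $h-$ is always the better sibling. Thus $\mu$ is the worst policy and its opposite is the best. Their winning probabilities satisfy
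$$W^\mu\le\mathbb E^\mu\rho^{\,k-k_0}=(p+q\rho)^L\rho^{-k_0},\qquad
W^*\ge\tfrac12\Pr\big(\mathrm{Bin}(L,p)\ge k_0\big). \tag{9}$$

Take $k_0=\lceil xL\rceil$, where $x=\alpha^{1-\theta}p(2q)^{-\theta}$. By (4), $1-x=\alpha^{1-\theta}q(2p)^{-\theta}$. Define
$$B=x\log\frac1{2q}+(1-x)\log\frac1{2p},\qquad A=B+\log\frac1\alpha .$$
Substitution gives $\mathrm{KL}(x\|p)=\theta B+(1-\theta)\log\alpha$, where KL is the Bernoulli relative entropy. Hence
$$\theta A=\mathrm{KL}(x\|p)+\log(1/\alpha)>0 .$$
Since $\rho\to p/q$, (9) and Stirling's formula give
$$W^\mu\le e^{-BL+o(L)},\qquad W^*\ge e^{-L\,\mathrm{KL}(x\|p)+o(L)}.$$

At a root, $J^\nu=\alpha^{L+1}(W^\nu+\alpha J^\nu(o))$, and $0\le J^\nu(o)\le W^\nu/(1-\alpha)$. Therefore
$$(1-\alpha)\alpha^{L+1}W^\nu\le U^\nu\le\alpha^{L+1}W^\nu.$$
It follows that $U^\mu\le e^{-AL+o(L)}$ and $U^*\ge e^{-\theta AL+o(L)}$. Since $\Delta>0$ throughout, (5) applies and supplies both reverse inequalities. □

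Call a rule *safe* if it almost surely returns a policy no worse than $\mu$ whenever Assumptions 1–3 hold. STD(1) is safe by Theorem 1.

**Corollary 1.** *No safe feature rule has all its fixed points satisfying $U^\mu\ge C(U^*)^\gamma$ on the processes of Theorem 2, for any $\gamma<1/\theta$ and $C=C(\alpha,p)>0$. The same holds for safe $T$-step rules with $T$ independent of the size of the chance tree, in the sense that they remain at a violating policy with probability arbitrarily close to one.*

*Proof.* Give $G_L$ lookup-table features, shared between copies. These are faithful on $\mathcal A_m(G_L)$, and every twin satisfies Assumptions 1–3. A safe rule must return $\mu$ on a twin. Apply Theorem 3, and then Theorem 4 with $L$ large. □

With one feature, even a very weak form of safety forces the same stall. Take $\phi(h)=-k(h)$, so that there are just two greedy policies. Switching between them is optimal in $G_L$. In a twin, it multiplies the chance of winning by at most $2e^{-\sqrt L}$. Any feature rule that chooses between these policies is exactly as likely to do the second as the first.

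The gap is also visible without discounting. Choosing $k_0=\lfloor pL\rfloor$ in (9), and using the binomial median, gives
$$W^*\ge\tfrac14,\qquad W^\mu\le e^{-IL+O(\sqrt L)},\qquad I=p\log\frac1{2q}+q\log\frac1{2p}.$$

### 4.4 Comparison with an arbitrary policy

When accuracies are at most $p$, slips alone give every policy some value. Let $\sigma>1$ solve $p^\sigma q^{1-\sigma}+q^\sigma p^{1-\sigma}=1/\alpha$, and put $\theta_0=1-1/\sigma$. For $a,b\ge0$, Hölder's inequality gives
$$\eta b^{\theta_0}+\bar\eta a^{\theta_0}\le(\eta a+\bar\eta b)^{\theta_0}\big(\eta^\sigma\bar\eta^{1-\sigma}+\bar\eta^\sigma\eta^{1-\sigma}\big)^{1-\theta_0}.$$
The last bracket increases with $\eta\ge1/2$. So (6), and hence (5), holds for *every* policy with $\theta_0$ in place of $\theta$.

Expanding the two defining equations as $\alpha\to1$,
$$\frac{1-\alpha}{\theta_0}\to\mathrm{KL}(p\|q),\qquad
\frac{1-\alpha}{\theta}\to I=\mathrm{KL}(p\|q)-\mathrm{KL}(p\|\tfrac12).$$
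With $\beta=p-q$, the two divergences are
$$\mathrm{KL}(p\|q)=\sum_{k\ge1}\frac{2\beta^{2k}}{2k-1},\qquad \mathrm{KL}(p\|\tfrac12)=\sum_{k\ge1}\frac{\beta^{2k}}{2k(2k-1)}.$$
Comparing terms gives $I\ge\frac34\mathrm{KL}(p\|q)$. In this limit, safe passive learning removes at most a quarter of the exponent available with no learning at all.

## 5 The Limiting Error of STD(λ)

Theorem 1 of [1] states that $E(w_\lambda)\le\frac{1-\alpha\lambda}{1-\alpha}\min_wE(w)$. We now find the best factor.

In this section we drop Assumptions 1–3 and allow rewards of either sign. We assume that $\mathbb E[\psi_t\psi_t^\top]$ is non-singular, and that every two-way transition under $\mu$ has both probabilities in $[q,p]$. Here $p\in[1/2,1]$, so $p=1$ imposes no restriction. Put $\beta=p-q$, $c=\alpha\lambda$, $\delta=\alpha(1-\lambda)$, and
$$Y(S)=\frac{1+2cS}{1-c^2},\qquad K(S)=1+\frac{\delta^2\,(Y(S)-S^2)}{(1-\delta S)^2},$$
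$$S^*=\frac{\alpha}{1-\alpha c},\qquad S_\beta=\frac{\beta^2c+\beta\sqrt{1-c^2+\beta^2c^2}}{1-c^2}.$$

**Theorem 5.** *The least $C$ such that $E(w_\lambda)\le C\min_wE(w)$ for all these processes is*
$$C=K(\min\{S^*,S_\beta\}).$$
*If $p<1$, then $C\le1/q$ for all $\alpha$ and $\lambda$. If $p=1$, then*
$$C=\frac{(1-\alpha^2\lambda)^2}{(1-\alpha^2)(1-\alpha^2\lambda^2)}, \tag{10}$$
*and this is also the least factor for the squared error of on-policy linear TD(λ).*

*Proof.* We may assume $\lambda<1$.

*Upper bound.* Let $e_t=J^\mu(x_t)-w_\lambda\cdot\psi_t$. By (1) and the Bellman equation, $\mathbb E[z_t(e_t-\alpha e_{t+1})]=0$. By stationarity, this is
$$\mathbb E[(\psi_t-\delta z_{t-1})e_t]=0. \tag{11}$$

Write $e_t=u_t+e_t^\perp$, where $u_t=(w_1-w_\lambda)\cdot\psi_t$ is the projection of $e_t$ on the features. If $u=0$ there is nothing to prove. Otherwise scale the rewards so that $\mathbb Eu_t^2=1$. Then $\min E=\|e^\perp\|^2$ and $E(w_\lambda)=1+\|e^\perp\|^2$.

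Let $\zeta_t=u_t+c\zeta_{t-1}$ be the stationary trace of $u$, and let $S=\mathbb E[u_t\zeta_{t-1}]$. Squaring the recursion gives $\mathbb E\zeta_t^2=Y(S)$. By Cauchy–Schwarz,
$$0\le Y(S)-S^2=\Big(\frac1{1-c}-S\Big)\Big(S+\frac1{1+c}\Big). \tag{12}$$
In particular $\mathbb E[(u_t-\delta\zeta_{t-1})u_t]=1-\delta S>0$. This holds for any normalised linear combination of the features, so (1) has a unique solution.

Taking the inner product of (11) with $w_1-w_\lambda$,
$$1-\delta S=\delta\,\mathbb E[(\zeta_{t-1}-Su_t)e_t^\perp]\le\delta\sqrt{Y(S)-S^2}\;\|e^\perp\|.$$
Hence $E(w_\lambda)/\min E\le K(S)$.

Given the past, $|u_t|$ is fixed, and the sign of $u_t$ has mean at most $\beta$ in magnitude. Therefore
$$S\le\beta\,\mathbb E|u_t\zeta_{t-1}|\le\beta\sqrt{Y(S)},$$
which gives $S\le S_\beta$.

Set $M=1-\delta S$, $a=(1-\alpha)/(1-c)$ and $b=(1+\alpha)/(1+c)$. By (12),
$$K(S)=\frac{a+b}{M}-\frac{ab}{M^2}.$$
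This is a concave quadratic in $1/M$. It increases with $S$ up to $S^*$, where it takes its maximum $(a+b)^2/4ab$, equal to (10). This proves the upper bound. When $\beta=1$ we have $S_\beta>S^*$, and the argument applies unchanged to TD(λ) with $\phi(x_t)$ in place of $\psi_t$.

For $p<1$ and $0\le S\le S_\beta$, replacing $\delta$ by the larger number $1-c$ can only increase $K$. Since $(1-c^2)S_\beta\le c+\beta$,
$$K(S)\le\frac{2}{1+c-(1-c^2)S}\le\frac2{1-\beta}=\frac1q .$$

*Lower bound.* Take $S=\min\{S^*,S_\beta\}$ and $Y=Y(S)$. An episode passes down a binary tree of depth $L$ and returns to $o$. Its branches are chosen by independent signs $\xi_1,\dots,\xi_L$ with mean $S/\sqrt Y\le\beta$. Define
$$\hat\zeta_0=\sqrt Y,\qquad u_j=\xi_j\hat\zeta_{j-1}/\sqrt Y,\qquad \hat\zeta_j=u_j+c\hat\zeta_{j-1}.$$
Give the node at level $j$ the scalar feature $u_j/2$. Its sibling difference is then $u_j$. Since $\mathbb E(c+\xi_j/\sqrt Y)^2=1$, at every level
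$$\mathbb E\hat\zeta_j^2=Y,\qquad \mathbb Eu_j^2=1,\qquad \mathbb E[u_j\hat\zeta_{j-1}]=S .$$

Regard $u$ as a function of the state, zero at the root and at $o$. Let $\bar v(x)=\mathbb E[u_t-\delta\zeta_{t-1}\mid x_t=x]$, where $\zeta$ is the true trace. Conditional on the timing of episodes, $\zeta_t$ has $L^2$ norm at most $1/(1-c)$. Hence on level $j$,
$$\bar v=u_j-\delta\hat\zeta_{j-1}+O(c^{j-1}),$$
and $\bar v$ is bounded on the two remaining states, whose stationary mass is $O(1/L)$. As $L\to\infty$,
$$\|u\|^2\to1,\qquad\langle u,\bar v\rangle\to1-\delta S,\qquad\|\bar v\|^2\to(1-\delta S)^2+\delta^2(Y-S^2).$$

Choose $J=u-\langle u,\bar v\rangle\bar v/\|\bar v\|^2$, which is non-zero for large $L$. Use the rewards $g=(I-\alpha P)J$, where $P$ is the transition matrix, so that $J$ is the value function. Then (11) holds with $w_\lambda=0$, and
$$\frac{E(0)}{\min E}=\frac{\|u\|^2\|\bar v\|^2}{\langle u,\bar v\rangle^2}\longrightarrow K(S).$$
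Since $u$ is a function of the state, the same example serves for TD(λ) with feature $u$. □

For example, as $\lambda=\alpha\to1$, the factor in [1] tends to 2, the usual refinement tends to $4/3$, and (10) tends to $9/8$.

A small value of $E$ nevertheless says little about the policy. When $J^\mu\ge0$, a state with sibling values $J_+$ and $J_-$ contributes, per unit of stationary probability, at least
$$\eta\bar\eta(J_++J_-)^2\ge q(\eta J_+^2+\bar\eta J_-^2)$$
to $E(w)$, whatever $w$ is. So the vector $w=0$ is itself within the factor $1/q$ of the minimum.

## 6 Conclusion

With non-negative rewards and separable features that can order the siblings, STD(1) never degrades the policy. With faithful features and accuracies in $(1/2,p]$, the value at which it stops obeys a power law with exponent exactly $1/\theta$. No safe passive rule of either kind considered here improves that exponent, because the evidence for a better policy can be reproduced by a problem in which the current one is optimal. We have also found the exact constant in the error bounds for STD(λ) and TD(λ).

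The lower bound does not cover a learner that explores, is told the accuracies, or can identify states and revisit them. Its twins use accuracies throughout $[1/2,1]$, and we have not determined the best exponent when a narrower range is known in advance.
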